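# Sharp convergence rates of the block Gibbs sampler for the Bayesian probit model with crossed random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Roy (2018) proved that a two-block Gibbs sampler for Bayesian probit linear mixed models, and its Haar PX-DA version, are geometrically ergodic. We determine the rate of convergence in their motivating example, the two-way random effects model with unknown variances, when the data come from the model and the number $N$ of levels grows. Let $\sigma_1^2\ge\sigma_2^2$ be the true variance components and let $\kappa=\sigma_1^2/(1+\sigma_2^2)$. With probability tending to one, their condition on the data holds if $\kappa<1$ and fails if $\kappa>1$. Suppose $\kappa<1$. Under gamma-type priors on the precisions, the spectral gap is asymptotic to the Fisher information per observation of the single most extreme row or column. It has order $N^{-\kappa+o(1)}$ and, after an explicit normalization, a Weibull limit distribution. Under power priors, the convergence rate is exactly a ratio of gamma functions. Parameter expansion leaves the first gap asymptotically unchanged and the second exactly unchanged.

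***key words:*** Convergence complexity, Crossed random effects, Data augmentation, Extreme values, Haar PX-DA algorithm, Poincaré inequality, Spectral gap

## 1 Introduction

Binary responses are often classified by two crossed factors, such as students and test items, or raters and subjects. A standard generalized linear mixed model for such data is the two-way probit model

$$\Pr(Y_{ij}=1)=\Phi(\theta_{ij}),\qquad \theta_{ij}=\beta+\alpha_i+\gamma_j,\qquad i\le n_1,\ j\le n_2. \tag{1}$$

The responses are conditionally independent. The random effects $u_1=(\alpha_i)$ and $u_2=(\gamma_j)$ have independent $\mathcal N(0,1/\tau_1)$ and $\mathcal N(0,1/\tau_2)$ entries. We use the independent priors

$$\pi(\beta)\propto1,\qquad \pi(\tau_k)\propto\tau_k^{a_k-1}e^{-b_k\tau_k},\quad k=1,2. \tag{2}$$

Rows and columns are called *levels*, and $N=n_1+n_2$ is their number.

Using the latent normal variables $v$ of Albert and Chib (1993), Wang and Roy (2018) built a Gibbs sampler with the two blocks $\eta=(\beta,u_1,u_2)$ and $(v,\tau)$. They proved its geometric ergodicity by combining the drift arguments of Roy and Hobert (2007) and Román and Hobert (2012). Model (1) is the example that motivates their treatment of rank deficient designs. Their theorem says that the convergence rate is below one. We ask what the rate is for typical data from (1), and how it depends on the true variance components.

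Quantitative results on the Albert–Chib algorithm concern probit regression without variance parameters. Qin and Hobert (2019) showed that its rate stays away from one when the number of coefficients is fixed and the sample size grows. Johndrow et al. (2019) showed that it is slow when nearly all responses are equal. Lee and Zhang (2024) and Ascolani and Zanella (2025) bounded the mixing time uniformly over the responses. For a design matrix $W$ and a fixed normal prior with precision $Q_0$, the bound of the latter paper is proportional to $2+\lambda_{\max}(WQ_0^{-1}W^T)$. In model (1) this is at least of order $N$, and it allows neither a flat prior on $\beta$ nor unknown $\tau$. For random effects, Papaspiliopoulos et al. (2020) analyzed crossed designs with normal responses and known variances. Ascolani and Zanella (2024) obtained bounded mixing times for two-level hierarchical models whose group parameters are updated exactly.

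Our first contribution is to locate the threshold at which the theorem of Wang and Roy (2018) stops applying to (1). Our second and main contribution is to find the spectral gap everywhere below that threshold, including its leading constant. When $b_1,b_2>0$, the gap tends to zero as a power of $N$ whose exponent varies continuously with the variance components. This happens even when half of all responses are ones. The gap is set by one level, so it stays random in the limit. When some $b_k=0$, we obtain the rate exactly. The link between data augmentation and the fraction of missing information is classical (Liu, 1994; Sahu and Roberts, 1999). The difficulty here is that the dimension grows, the information degenerates, and the posterior is not log-concave. Moreover, the gap depends on the whole state space, including regions of very small posterior probability.

Parameter expansion (Liu and Wu, 1999) can greatly accelerate probit regression (Roy and Hobert, 2007). Wang and Roy (2018) gave one Haar PX-DA algorithm for the mixed model, and mentioned two others that are harder to implement. Our third contribution is to show that, when $b_1,b_2>0$, none of the three improves the gap even by a constant factor. Under power priors, the algorithm they propose has exactly the same rate as the Gibbs sampler.

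Section 2 treats propriety of the posterior, and Section 3 describes the sampler. Section 4 gives its convergence rate, and Section 5 deals with parameter expansion. Section 6 is a short discussion. All proofs are in the appendices.

## 2 Propriety of the posterior distribution

We work under the following conditions.

- **(C1)** The hyperparameters are fixed, and for each $k$ either $b_k>0$ or $a_k<b_k=0$.
- **(C2)** $N\to\infty$ and $n_1/n_2$ has a limit in $(0,\infty)$. The data follow (1) with a fixed intercept $\beta^*$ and independent effects $\alpha_i^*\sim\mathcal N(0,\sigma_1^2)$, $\gamma_j^*\sim\mathcal N(0,\sigma_2^2)$, where $\sigma_1,\sigma_2>0$ are fixed.

We write "w.h.p." for "with probability tending to one under (C2)". Put

$$w_k^2=1+\sigma_{3-k}^2,\qquad \kappa_k=\sigma_k^2/w_k^2,\qquad \kappa=\max(\kappa_1,\kappa_2). \tag{3}$$

Then $\kappa<1$ if and only if $|\sigma_1^2-\sigma_2^2|<1$. Equivalently, both latent intraclass correlations $\sigma_k^2/(1+\sigma_1^2+\sigma_2^2)$ are below $1/2$.

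Let $\Theta$ be the $(N-1)$-dimensional space of arrays of the form $(\beta+\alpha_i+\gamma_j)$, with Euclidean norm $|\theta|^2=\sum_{ij}\theta_{ij}^2$. Let $s_{ij}=2y_{ij}-1$. For large $N$, all hypotheses of Theorems 1 and 3 of Wang and Roy (2018) hold automatically, except their condition (B4). That condition says that there are numbers $e_{ij}>0$ with

$$\sum_{ij}e_{ij}s_{ij}\theta_{ij}=0\quad\text{for all }\theta\in\Theta. \tag{4}$$

It is the existence condition for the fixed effects maximum likelihood estimate, familiar from the Rasch model (Haberman, 1977; Fischer, 1981).

**Theorem 1.** *Assume (C1) and (C2). If $\kappa<1$, then w.h.p. (4) holds and the posterior is proper. If $\kappa>1$, then w.h.p. (4) fails.*

The proof is in Appendix B. From now on we also assume

- **(C3)** $\kappa<1$.

## 3 The two-block Gibbs sampler

Let $m_k=n_{3-k}$ be the number of observations in a level of factor $k$. Let $\bar u_k$ be the average of the entries of $u_k$, and let $u_k^\circ=u_k-\bar u_k\mathbf 1$. The map $\eta\mapsto(\theta,\bar u_1,\bar u_2)$ is a linear bijection, and $u_k^\circ$ is a linear function of $\theta$. Define a symmetric operator $D_\tau$ on $\Theta$ by $\langle\theta,D_\tau\theta\rangle=\sum_k\tau_k|u_k^\circ|^2$. Its eigenvalues are $0$, $\tau_1/m_1$ and $\tau_2/m_2$.

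We suppress conditioning on the data. Given $\tau$, the variables $\sqrt{n_k}\,\bar u_k$ are independent $\mathcal N(0,1/\tau_k)$ and are independent of $(\theta,v)$. The conditional law $\pi_\tau$ of $\theta$ has density proportional to $e^{-U_\tau}$, where

$$U_\tau(\theta)=\sum_{ij}\ell_{ij}(\theta_{ij})+\tfrac12\langle\theta,D_\tau\theta\rangle,\qquad \ell_{ij}(t)=-\log\Phi(s_{ij}t). \tag{5}$$

If $\Pi$ is the orthogonal projection onto $\Theta$, then

$$\theta\mid v,\tau\sim\mathcal N\big((\mathrm{Id}+D_\tau)^{-1}\Pi v,\ (\mathrm{Id}+D_\tau)^{-1}\big). \tag{6}$$

In particular, let $r_1$ and $r_2$ be the centered vectors of row means and column means of $v$. Then

$$u_k^\circ\mid v,\tau\sim\mathcal N\Big(\frac{m_k r_k}{m_k+\tau_k},\ \frac{\mathrm{Id}-\mathbf 1\mathbf 1^T/n_k}{m_k+\tau_k}\Big). \tag{7}$$

**Algorithm 1** (Wang and Roy, 2018). Given the current $\eta$:

1. Independently draw each $v_{ij}$ from $\mathcal N(\theta_{ij},1)$ truncated to have sign $s_{ij}$, and draw
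$$\tau_k\sim\chi^2_{n_k+2a_k}\big/(2b_k+|u_k|^2),\qquad k=1,2. \tag{8}$$
2. Draw $\theta$ from (6), and draw $\bar u_k\sim\mathcal N(0,1/(n_k\tau_k))$ for $k=1,2$.

Let $\pi$ be the posterior of $\eta$ and let $K$ be the Markov operator of the $\eta$-chain. It is self-adjoint on $L^2(\pi)$ with $0\preceq K\preceq\mathrm{Id}$. Its norm $\|K\|_{\rm OP}$ on functions with mean zero is the $L^2$ convergence rate (Roberts and Rosenthal, 1997). The spectral gap is

$$1-\|K\|_{\rm OP}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}(f)},\qquad \mathcal E(f)=\langle f,(\mathrm{Id}-K)f\rangle=E\,\mathrm{Var}(f\mid v,\tau). \tag{9}$$

## 4 The convergence rate of the block Gibbs sampler

The Fisher information of one probit observation is $\iota(t)=\phi(t)^2/\{\Phi(t)\Phi(-t)\}$. Consider a level $l$ of factor $k$ with true effect $u_l^*$. With $Z$ standard normal, put

$$x_l=\beta^*+u_l^*,\qquad I_l=E_Z\,\iota(x_l+\sigma_{3-k}Z),\qquad I_{\min}=\min_lI_l. \tag{10}$$

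Let $\sigma=\max_k\sigma_k$ and $w^2=1+\min_k\sigma_k^2$. Let $q$ be the number of levels whose effects have variance $\sigma^2$, so that $q=N$ if $\sigma_1=\sigma_2$. Set $\omega=1$ if $\beta^*=0$ and $\omega=2$ otherwise, and define

$$t_N=\frac{\sigma\sqrt{\log q}}{\sqrt\pi\,w^3}\Big(\frac{\omega\sqrt{\pi\log q}}{q}\Big)^{\kappa}\exp\Big\{-\frac{\beta^{*2}/2+|\beta^*|\sigma\sqrt{2\log q}}{w^2}\Big\}=N^{-\kappa+o(1)}. \tag{11}$$

**Theorem 2.** *Assume (C1)–(C3) and $b_1,b_2>0$. Then $(1-\|K\|_{\rm OP})/I_{\min}\to1$ in probability. For every $x>0$,*

$$\Pr\big(1-\|K\|_{\rm OP}>x\,t_N\big)\to\exp(-x^{1/\kappa}).$$

The proof is in Appendix C.

**Remark 1.** Increasing the larger variance component slows the sampler, while increasing the smaller one speeds it up. If $\sigma_1=\sigma_2=1$, the gap is $N^{-1/2+o(1)}$ and has a Rayleigh limit law.

**Remark 2.** The gap can be estimated without running the chain. Let $\hat\theta$ be the fixed effects maximum likelihood estimate. By Lemmas 1 and 3, the smallest row or column average of $\ell_{ij}''(\hat\theta_{ij})$ is w.h.p. $(1+o(1))I_{\min}$.

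Now let $A=\{k:b_k=0\}$. For $k\in A$, put

$$\rho_k=\frac{\Gamma\big((n_k+a_k)/2\big)^2}{\Gamma(n_k/2)\,\Gamma(n_k/2+a_k)}=1-\frac{a_k^2}{2n_k}+O(N^{-2}). \tag{12}$$

**Theorem 3.** *Assume (C1)–(C3) and $A\ne\emptyset$. Then w.h.p. $\|K\|_{\rm OP}=\max_{k\in A}\rho_k$.*

The proof is in Appendix D.

**Remark 3.** Román and Hobert (2012) and Wang and Roy (2018) include a term $|u_k|^{-2p}$ in their drift functions. Its drift coefficient is
$$\frac{\Gamma(n_k/2+a_k+p)\,\Gamma(n_k/2-p)}{\Gamma(n_k/2+a_k)\,\Gamma(n_k/2)},$$
and $\rho_k$ is the minimum of this expression over $p$. Theorem 3 shows that the optimized coefficient is the true rate. That rate comes from a neighborhood of $u_k=0$ with very small posterior probability. The slow mode of Theorem 2 is also present under power priors (Remark 4).

## 5 Haar PX-DA algorithms

A sandwich algorithm inserts, between the two steps of Algorithm 1, a move $Q$ that is reversible for the posterior of $(v,\tau)$. Its operator $K^*$ satisfies $\|K^*\|_{\rm OP}\le\|K\|_{\rm OP}$ (Hobert and Marchev, 2008).

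Wang and Roy (2018) use the Haar move for the action $(v,\tau)\mapsto(gv,\tau)$, $g>0$, which redraws $|v|$ given $(v/|v|,\tau)$. They also mention the actions $(v,g\tau)$ and $(gv,g\tau)$. All three leave $v/|v|$ unchanged.

**Theorem 4.** *Assume (C1)–(C3).*

1. *If $b_1,b_2>0$, then Theorem 2 holds for every sandwich algorithm whose extra move leaves $v/|v|$ unchanged. In particular, $(1-\|K^*\|_{\rm OP})/(1-\|K\|_{\rm OP})\to1$ in probability.*
2. *If $A\neq\emptyset$, then w.h.p. the Haar PX-DA algorithm for the action $(gv,\tau)$ has $\|K^*\|_{\rm OP}=\|K\|_{\rm OP}$.*

The two parts are proved in Appendices C and D. Part 1 covers even an exact joint draw of $(|v|,\tau)$ given $v/|v|$.

## 6 Discussion

Under gamma-type priors, neither the unknown variances nor the confounding between the intercept and the random effects limits the block Gibbs sampler in model (1). The limit comes from the most extreme normal effect, which makes its row or column polynomially imbalanced. A global rescaling of the latent variables cannot repair one level. This suggests directing extra moves at the few levels identified in Remark 2.

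We have not treated $\kappa\ge1$, incomplete tables, covariates, or more than two factors.

## Appendices

Constants $C,c>0$ may change from line to line. Unless stated otherwise, these constants and all $o(1)$ terms are uniform over the levels, states and functions under discussion. The symbol $\varepsilon_N$ denotes any bound that decays faster than every power of $N$. After Lemma 1, we work on the event described there and take $N$ large.

We use standard properties of a density $e^{-U}$ with $\nabla^2U\succeq t\,\mathrm{Id}$ on a convex set (Caffarelli, 2000; Bakry et al., 2014). Its Poincaré constant $C_P$ is at most $1/t$. Unit linear functionals are sub-Gaussian with variance parameter $1/t$. A set of measure $p$ has boundary measure at least $\sqrt t\,\phi(\Phi^{-1}(p))$. We also use the Brascamp–Lieb inequality $\mathrm{Var}(f)\le E\langle\nabla f,(\nabla^2U)^{-1}\nabla f\rangle$.

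### A. Three lemmas

Let $\lambda=\phi/\Phi$, $h(t)=-\lambda'(t)=\lambda(t)\{\lambda(t)+t\}$ and $\bar\lambda(t)=\lambda(t)+\lambda(-t)$. Then $\iota=\phi\bar\lambda$. The usual Mills ratio bounds give
$$0<h<1,\qquad |(\log h)'(t)|\le C(1+|t|),\qquad \bar\lambda(t)\asymp1+|t|,$$
and $\bar\lambda(t)\sim|t|$ as $|t|\to\infty$. Completing the square shows that, for $G\ge0$,

$$E(\iota G)(x+\sigma_{3-k}Z)=w_k^{-1}\phi(x/w_k)\,E(\bar\lambda G)\big(x/w_k^2+\sigma_{3-k}Z/w_k\big). \tag{13}$$

Thus $I_l$ is a positive continuous function of $x_l$, and

$$I_l\sim|x_l|\,w_k^{-3}\phi(x_l/w_k)\quad\text{as }|x_l|\to\infty. \tag{14}$$

Let $\theta^*$ be the true array. Give the edge $ij$ of the complete bipartite graph on the levels the weight $h_{ij}=\ell_{ij}''(\theta^*_{ij})=h(s_{ij}\theta_{ij}^*)$. Let $d_l$ be the weighted degree of $l$, and let $P$ be the transition matrix of the weighted random walk. Let $g_l$ be the sum of $\ell_{ij}'(\theta_{ij}^*)$ over the cells of $l$. For $l$ in factor $k$, write $m_l=m_k$ and $V_l=|u_l^*|/\sigma_k$. Fix $\delta=(1-\kappa)/20$.

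**Lemma 1.** *Under (C2) and (C3), the following hold w.h.p.*

(a) *$\max_l|x_l|\le C\sqrt{\log N}$, $|u_k^{*\circ}|^2\asymp N$ and $I_{\min}=N^{-\kappa+o(1)}$. At least half of the levels of each factor have $V_l\le1$.*

(b) *For all $l$, $d_l=(1+o(1))m_lI_l\ge N^{10\delta}$ and $|g_l|\le C\sqrt{d_l}\log^2N$. Also $PV\le\vartheta V+C$ for a constant $\vartheta<1$.*

(c) *$\sum_l1/d_l\le\log N$, and the set $L=\{l:I_l\le I_{\min}\log^2N\}$ has at most $N^\delta$ elements.*

(d) *There is $z\in[-2,2]^{n_1}$ with $\sum_iz_i=0$, such that $\sum_iz_iy_{ij}\ge0$ for every $j$ and $\sum_{ij}z_iy_{ij}\ge cN^2$. The same holds with rows and columns exchanged.*

*Proof.* (a) Within factor $k$, w.h.p. $\max|x_l|=(1+o(1))\sigma_k\sqrt{2\log N}$. Apply (14) and the law of large numbers.

(b) Consider a row $i$. Condition on a value of $x_i$ with $|x_i|\le C\sqrt{\log N}$ and $I_i\ge N^{-\kappa-\delta}$. The pairs $(\gamma_j^*,y_{ij})$ are then i.i.d. The variable $h_{ij}\in(0,1)$ has mean $I_i$. The variable $\ell_{ij}'(\theta_{ij}^*)$ has second moment $I_i$, and has mean zero given $\gamma_j^*$.

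In $g_i$ and $\sum_jh_{ij}V_j$, multiply each term by the indicator of $|\gamma_j^*|\le C\sqrt{\log N}$. W.h.p. this changes no term in any row. The terms of these two sums, and those of $d_i$, are now bounded by $C\sqrt{\log N}$ and have second moments at most $CI_i\log N$. By Bernstein's inequality, each sum is within $\sqrt{m_iI_i}\log^2N=o(m_iI_i)$ of its mean, except with probability $\varepsilon_N$. A union bound gives the claims on $d_l$ and $g_l$.

Taking $G(t)=|t-x_i|$ in (13) gives
$$E(h_{ij}|\gamma_j^*|\mid x_i)\le I_i\,(\sigma_2^2|x_i|/w_1^2+C).$$
Hence $(PV)_i\le(\sigma_1\sigma_2/w_1^2+o(1))V_i+C$. Since $(\sigma_1\sigma_2/w_1^2)^2<\kappa_1<1$, the drift bound follows. Columns are treated in the same way.

(c) By (14) and $\kappa_k<1$, we have $E(1/I_l)<\infty$. So $\sum_l1/(m_lI_l)$ is bounded in probability. Next put $\epsilon=\delta\min_k\kappa_k/2$. By (14),
$$\Pr(I_l\le N^{-\kappa+\epsilon})\le N^{-(\kappa-\epsilon)/\kappa_k+o(1)}\le N^{-1+\delta/2+o(1)}.$$
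Markov's inequality and (a) now bound $|L|$.

(d) Let $z$ be the centered version of $(\operatorname{sgn}\alpha_i^*)$. The centering constant is $o(1)$ w.h.p. Put $p_j=\Phi(-|x_j|/w_2)$, so that w.h.p. $\min_jp_j\ge N^{-\kappa-\delta}$.

Condition on such an $x_j$, and suppose $x_j\le0$. Then $E(y_{ij}\mid x_j)=p_j$. With $\xi=|\alpha_i^*|$,
$$E(y_{ij}\operatorname{sgn}\alpha_i^*\mid x_j)=\tfrac12E\{\Phi(x_j+\xi)-\Phi(x_j-\xi)\}\ge\tfrac12E\Big[\Phi(x_j+\xi)\Big\{1-\frac{\Phi(-\xi)}{\Phi(\xi)}\Big\}\Big]\ge cp_j.$$
The first inequality uses log-concavity of $\Phi$. The second holds because both factors increase with $\xi$. Bernstein's inequality gives $\sum_iz_iy_{ij}\ge cNp_j$, except with probability $\varepsilon_N$.

For $x_j>0$, use $\sum_iz_iy_{ij}=\sum_i(-z_i)(1-y_{ij})$ and symmetry. Finally, at least half of the $p_j$ are bounded away from zero. ∎

Every $\Delta\in\Theta$ can be written as $\Delta_{ij}=f_i-f_j$, where $f$ is a function on the levels that is unique up to an additive constant. Put $H(\Delta)=\sum_{ij}h_{ij}\Delta_{ij}^2$.

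**Lemma 2.** *For all such $\Delta$ and $f$:*

(a) *$\max f-\min f\le(\log N)\,\|f-Pf\|_\infty$.*

(b) *$\min_t\sum_ld_l(f_l-t)^2\le H(\Delta)\log N$.*

(c) *$H(\Delta)\ge(1-o(1))I_{\min}|\Delta|^2$.*

*Proof.* (a) Suppose $\|f-Pf\|_\infty\le1$. By Lemma 1(b), there is a constant $C_0\ge1$ such that $PV\le V-1$ outside the *core* $\{V\le C_0\}$. There $f-V\le P(f-V)$, so $f-V$ attains its maximum on the core. Thus $\max f\le\max_{\rm core}f+\max V$.

Between core levels, $h_{ij}\ge c$. So there is a constant $\epsilon\in(0,1)$ such that, from any core level, $P$ dominates $\epsilon$ times the uniform law on the core levels of the other factor. Shift $f$ to have average zero over the core columns, and put $\bar f=\max f\ge0$. Core rows satisfy $f_i\le1+(1-\epsilon)\bar f$. Core columns therefore satisfy $f_j\le2+(1-\epsilon^2)\bar f$. It follows that
$$\bar f\le(2+\max V)/\epsilon^2\le C\sqrt{\log N}.$$
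The same argument applies to $-f$.

(b) We have $H(\Delta)=\sum_ld_lf_l(f-Pf)_l$. An eigenvector of $\mathrm{Id}-P$ with nonzero eigenvalue changes sign. By (a), that eigenvalue is at least $1/\log N$.

(c) Write $H=H(\Delta)$, and shift $f$ so that $\sum_ld_lf_l^2\le H\log N$. Let $\Delta'$ and $\Delta''$ correspond to $f1_L$ and $f1_{L^c}$. Then
$$|\Delta''|^2\le2\sum_{l\notin L}m_lf_l^2\le\frac{3H}{I_{\min}\log N},\qquad |\Delta'|^2\le\sum_{l\in L}(m_l+|L|)f_l^2.$$
Keep in $H$ only the edges with exactly one endpoint in $L$, and use $(x-y)^2\ge(1-N^{-\delta})x^2-N^\delta y^2$. Since $h_{ij}\le1$,
$$H\ge(1-N^{-\delta})\sum_{l\in L}(d_l-|L|)f_l^2-N^\delta|L|\sum_{l\notin L}f_l^2.$$
The subtracted term is at most $N^{-8\delta}H\log N$. Hence $\sum_{l\in L}d_lf_l^2\le(1+o(1))H$, and $|\Delta'|^2\le(1+o(1))H/I_{\min}$. The triangle inequality completes the proof. ∎

Put $M=2\log N$ and $B_t=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le tN^{-\delta}\}$. Write $u_l^\circ$ for the centered effect of level $l$, and $[x]$ for the truncation of $x$ to $[-\log N,\log N]$.

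**Lemma 3.** *For every $\tau\in[0,M]^2$, the function $U_\tau$ has a unique minimizer, which lies in $B_{1/2}$, and $e^{-U_\tau}$ is integrable. Moreover:*

(a) *$\pi_\tau(B_1^c)\le\varepsilon_N$.*

(b) *$C_P(\pi_\tau)\le(1+o(1))/I_{\min}$.*

(c) *There are numbers $\nu_k\asymp N$, not depending on $\tau$, with $E_{\pi_\tau}(|u_k^\circ|^2-\nu_k)^2\le C\log^8N$.*

(d) *$\mathrm{Var}_{\pi_\tau}[u_l^\circ]\ge(1-o(1))/d_l$ for every $l$.*

*Proof.* Let $\tilde\ell_{ij}$ be the $C^2$ function that equals $\ell_{ij}$ within $N^{-\delta}$ of $\theta_{ij}^*$ and is quadratic on each remaining half-line. Then $\tilde\ell_{ij}''=(1+O(\zeta))h_{ij}$ everywhere, where $\zeta=N^{-\delta}\log N$. Define $\tilde U_\tau$ and $\tilde\pi_\tau$ by using $\tilde\ell_{ij}$ in (5). Then $\tilde U_\tau=U_\tau$ on $B_1$. By Lemma 2(c),
$$\nabla^2\tilde U_\tau\succeq\underline I\,\mathrm{Id},\qquad \underline I=(1-o(1))I_{\min}.$$
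The diagonal entries of $\Pi$ are at most $C/N$, so $\|\Delta\|_\infty\le CN^{-1/2}|\Delta|$ on $\Theta$. Under $\tilde\pi_\tau$, each $\theta_{ij}$ is therefore sub-Gaussian with variance parameter at most $N^{-10\delta}$.

Let $\theta$ be either a draw from $\tilde\pi_\tau$ or the minimizer $\hat\theta$ of $\tilde U_\tau$. In both cases $E\nabla\tilde U_\tau(\theta)=0$. Put $\Delta=E\theta-\theta^*$. The derivative of $\tilde U_\tau$ along the indicator array of row $i$ is $\sum_j\tilde\ell_{ij}'(\theta_{ij})+\tau_1u_i^\circ$. Expanding at $\theta^*$ and taking expectations gives
$$\Big|\sum_jh_{ij}\Delta_{ij}\Big|\le|g_i|+C\zeta d_i(\|\Delta\|_\infty+N^{-5\delta})+2M(\|\theta^*\|_\infty+\|\Delta\|_\infty).$$
The left side is $d_i|(f-Pf)_i|$, and the same bound holds for columns. Lemma 2(a) yields
$$\|\Delta\|_\infty\le CN^{-5\delta}\log^3N+o(1)\|\Delta\|_\infty,$$
so $\|\Delta\|_\infty\le N^{-4\delta}$. Consequently $\hat\theta\in B_{1/2}$ and $\tilde\pi_\tau(B_{1/2}^c)\le\varepsilon_N$. By strict convexity, $\hat\theta$ is also the unique minimizer of $U_\tau$.

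(a) The unit ball about $\hat\theta$ lies in $B_1$. On this ball $U_\tau-U_\tau(\hat\theta)\le1$, and on its boundary $U_\tau-U_\tau(\hat\theta)\ge\underline I/2\ge1/N$. By convexity,

$$U_\tau(\theta)-U_\tau(\hat\theta)\ge|\theta-\hat\theta|/N\quad\text{when }|\theta-\hat\theta|\ge1. \tag{15}$$

This proves integrability. In polar coordinates, for $t\ge N^3$,
$$\pi_\tau(|\theta-\hat\theta|>t)\le eN\int_t^\infty r^{N-2}e^{-r/N}dr\le e^{-t/(2N)}.$$
In particular $\pi_\tau(B_{N^4})\ge1-\varepsilon_N$.

The function $t\mapsto\log\pi_\tau(B_t)$ is concave by Prékopa's theorem. Its increment over $[1/2,1]$ is $\log\{\tilde\pi_\tau(B_1)/\tilde\pi_\tau(B_{1/2})\}\le\varepsilon_N$. Its increment over $[1,N^4]$ is thus at most $2N^4\varepsilon_N$, which proves (a).

(b) The conditional law $\pi_\tau(\cdot\mid B_1)$ has a potential with Hessian at least $\underline I\,\mathrm{Id}$. By (a) and Gaussian isoperimetry for this law, every set of $\pi_\tau$-measure $1/N$ has $\pi_\tau$-boundary measure at least $cN^{-1}\sqrt{\underline I\log N}$.

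For a smooth log-concave density, the least boundary measure of a set of measure $p$ is concave in $p\in(0,1)$ (see Milman, 2009, Theorem 1.8). So every set of measure $p\le1/N$ has boundary measure at least $cp\sqrt{\underline I\log N}$. The co-area inequality for $G^2$ and the Cauchy–Schwarz inequality give
$$\int G^2d\pi_\tau\le\frac{C}{\underline I\log N}\int|\nabla G|^2d\pi_\tau\quad\text{if }\pi_\tau(G\ne0)\le1/N.$$
Let $f\in L^2(\pi_\tau)$ be locally Lipschitz, shifted so that $\int_{B_1}f\,d\pi_\tau=0$. Take $G=(|f|-t)_+$ with $t^2=N\int f^2d\pi_\tau$. Use the Poincaré inequality on $B_1$, and $f^2\le2t^2+2G^2$ outside it. This gives
$$\int f^2d\pi_\tau\le\frac{1+C/\log N}{\underline I}\int|\nabla f|^2d\pi_\tau+2N\varepsilon_N\int f^2d\pi_\tau,$$
and (b) follows.

For (c) and (d), note that $\pi_\tau$ and $\tilde\pi_\tau$ agree conditionally on $B_1$, which has probability $1-\varepsilon_N$ under both. Under both laws, each fixed moment of $|\theta|$ is bounded by a power of $N$. At a cost of $\varepsilon_N$, we may therefore work with $\tilde\pi_\tau$ and omit the truncation.

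(c) The derivative of $|u_1^\circ|^2$ in direction $\Delta$ is $2\sum_iu_i^\circ(f_i-t)$, for any $t$. By Lemma 2(b), its square is at most $4H(\Delta)\log N\sum_i(u_i^\circ)^2/d_i$. The Brascamp–Lieb inequality and Lemma 1(c) give $\mathrm{Var}_{\tilde\pi_\tau}|u_1^\circ|^2\le C\log^3N$, and likewise for $u_2^\circ$. Since
$$\partial_{\tau_{k'}}E_{\tilde\pi_\tau}|u_k^\circ|^2=-\tfrac12\mathrm{Cov}_{\tilde\pi_\tau}(|u_k^\circ|^2,|u_{k'}^\circ|^2),$$
the mean varies by at most $C\log^4N$ over $[0,M]^2$. Let $\nu_k$ be its value at $\tau=0$. It has order $N$ because $|u_k^\circ|^2\asymp N$ on $B_1$.

(d) Let $\partial$ denote differentiation along the indicator array of $l$. Integration by parts gives $\mathrm{Cov}(u_l^\circ,\partial\tilde U_\tau)=1-1/n_k$ and $\mathrm{Var}(\partial\tilde U_\tau)=E\,\partial^2\tilde U_\tau\le(1+o(1))d_l$. Apply the Cauchy–Schwarz inequality. ∎

### B. Proof of Theorem 1

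Let $\kappa<1$ and let $\hat\theta$ minimize $U_0$. Then (4) holds with $e_{ij}=\lambda(s_{ij}\hat\theta_{ij})$. In this paragraph constants may depend on $N$ and the data. By (15), the likelihood is at most $Ce^{-c|\theta|}$. After integrating out $\beta$ and $\tau$, the unnormalized posterior is at most

$$C\prod_{k=1}^2e^{-c|u_k^\circ|}(2b_k+|u_k|^2)^{-n_k/2-a_k}. \tag{16}$$

Each factor is integrable near zero by (C1), and at infinity because $n_k+2a_k>1$.

Now let $\kappa_1>1$, say. Given the row effects, the row with the largest $x_i$ has $n_2\Phi(-x_i/w_1)$ zeros in expectation. W.h.p. this is $N^{1-\kappa_1+o(1)}$, so w.h.p. the row contains only ones. Its indicator array violates (4). ∎

### C. Proof of Theorem 2 and Theorem 4(1)

Norms of functions are $L^2$ norms under the posterior. We use Schur's test, in the form that turns drift conditions into Poincaré-type inequalities (compare Bakry et al., 2008). If a kernel $K$ is reversible for $\pi$, $\Omega$ is a symmetric set of pairs and $\psi>0$, then

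$$\iint_\Omega|f(x)f(x')|\,\pi(dx)K(x,dx')\le\iint_\Omega f(x)^2\frac{\psi(x')}{\psi(x)}\,\pi(dx)K(x,dx'). \tag{17}$$

Put $T=(0,M]^2$ and $T_0=[N^{-1/4},M]^2$. Lemmas 4–7 hold for all priors in (C1).

**Lemma 4.** *For $\tau\in T$,*
$$\mathrm{Var}(f\mid\tau)\le(1+o(1))I_{\min}^{-1}\,E\{\mathrm{Var}(f\mid v,\tau)\mid\tau\}.$$

*Proof.* Condition on $\tau$. By (6), $(\mathrm{Id}+D_\tau)^{1/2}\theta=X+Z$, where $X=(\mathrm{Id}+D_\tau)^{-1/2}\Pi v$ and $Z$ is standard normal on $\Theta$, independent of $v$. The vector $X$ has a log-concave density on $\Theta$. By Lemma 3(b), the Poincaré constant $C_1$ of $X+Z$ is at most $(1+o(1))/I_{\min}$.

We use two results of Klartag and Putterman (2021, Theorem 1.1 and Proposition 2.3) on $X_s=X+\sqrt sZ$. First, the Poincaré constant of $X_s$ is nondecreasing in $s$. Second, for smooth compactly supported $G$, the functions $G_s(x)=E\{G(X)\mid X_s=x\}$ satisfy
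$$\frac{d}{ds}\mathrm{Var}\,G_s(X_s)=-E|\nabla G_s(X_s)|^2.$$
Hence $\mathrm{Var}\,G_1(X_1)\le e^{-1/C_1}\mathrm{Var}\,G(X)$.

The vector $\eta$ depends on $v$ only through $X$, and $(\bar u_1,\bar u_2)$ is independent of $(\theta,v)$. So the squared maximal correlation between $\eta$ and $v$ is at most $e^{-1/C_1}\le1-1/(1+C_1)$. This is the claim. ∎

**Lemma 5.** *Let $Rf=E(f(\eta)\mid\tau)$. If $E\{f(\eta)1_{T_0}(\tau)\}=0$, then $\|1_TRf\|=o(1)\|f\|$.*

*Proof.* Let $J=RR^\dagger$, where $R^\dagger$ is the adjoint. This is the reversible kernel that draws $\eta$ given $\tau$ and then $\tau'$ given $\eta$. Recall that, given $\tau$, $|u_k|^2=|u_k^\circ|^2+\chi_1^2/\tau_k$.

For $\tau\in T_0$, Lemma 3(c) shows that $2b_k+|u_k|^2=\nu_k\{1+o(N^{-1/2})\}$ with probability $1-o(1)$. Two gamma laws with common shape $O(N)$ and rate ratio $1+o(N^{-1/2})$ have Kullback–Leibler divergence $o(1)$. By (8), $J(\tau,\cdot)$ is thus within $o(1)$ in total variation of a law that does not depend on $\tau$ and gives $T_0$ mass $1-o(1)$.

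Let $J_0$ be the reversible chain on $T_0$ obtained by rejecting moves that leave $T_0$. Its Dobrushin coefficient is $o(1)$, and this bounds its norm on functions with mean zero. The function $G=1_{T_0}Rf$ has mean zero. Therefore $\langle G,JG\rangle\le\langle G,J_0G\rangle=o(1)\|G\|^2$.

On $T_k=\{\tau\in T:\tau_k<N^{-1/4}\}$ we have
$$E(1/\tau_k'\mid\tau)=\frac{2b_k+E_{\pi_\tau}|u_k^\circ|^2+1/\tau_k}{n_k+2a_k-2}=\frac{o(1)}{\tau_k}.$$
By (17) with $\psi=1/\tau_k$, the bound $\langle G,JG\rangle=o(1)\|G\|^2$ also holds for $G=1_{T_k}Rf$.

In all three cases, $\|G\|^2=\langle R^\dagger G,f\rangle\le\langle G,JG\rangle^{1/2}\|f\|$. Since $T=T_0\cup T_1\cup T_2$, the lemma follows. ∎

Large precisions arise from small random effects. Let $S_k=\{\eta:|u_k|^2\le n_k/\log N\}$. Let $F_k=\{\eta:|u_k|^2\le\epsilon_0\}$ for $k\in A$, and $F_k=\emptyset$ otherwise. The constant $\epsilon_0>0$ is chosen in Appendix D. Put $F=F_1\cup F_2$. By (7), given $(v,\tau)$, the variable $|u_k|^2$ stochastically dominates

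$$\frac{\chi^2_{n_k}(\Lambda_k)}{m_k+\tau_k},\qquad\text{with noncentrality }\Lambda_k=\frac{m_k^2|r_k|^2}{m_k+\tau_k}. \tag{18}$$

**Lemma 6.**

(a) *If $\eta\notin S_k$, then $\Pr(\tau_k>M\mid\eta)\le\varepsilon_N$.*

(b) *If $\eta\in S_k$, then $\Pr(|r_k|^2<cN\mid\eta)\le\varepsilon_N$.*

(c) *If $\eta\in S_k\setminus F_k$, then $K(\eta,S_k)\le\varepsilon_N$.*

*Proof.* Part (a) follows from (8).

For (b), take $k=1$ and $z$ as in Lemma 1(d). Then $z^Tr_1=n_2^{-1}\sum_{ij}z_iv_{ij}$. The mean $E(v_{ij}\mid\eta)=\theta_{ij}+s_{ij}\lambda(s_{ij}\theta_{ij})$ is 1-Lipschitz in $\theta_{ij}$. With $t_j=\beta+\gamma_j$, it is therefore within $|\alpha_i|$ of $t_j-\lambda(-t_j)+y_{ij}\bar\lambda(t_j)$. Since $\sum_iz_i=0$ and $\bar\lambda\ge c$,
$$E(z^Tr_1\mid\eta)\ge\frac1{n_2}\sum_j\bar\lambda(t_j)\sum_iz_iy_{ij}-|z|\,|u_1|\ge cN,$$
whatever the values of $\beta$ and $u_2$. Given $\eta$, the variable $z^Tr_1$ is sub-Gaussian with variance parameter $|z|^2/n_2\le C$. As $|z|^2\le4N$, (b) follows.

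In (c), $2b_k+|u_k|^2$ is bounded away from zero. Outside an event of probability $\varepsilon_N$, we have $\tau_k\le CN$ and, by (b), $\Lambda_k\ge cN^2$. Then (18) is at least $cN$ with probability $1-\varepsilon_N$. ∎

**Lemma 7.** *If $f=0$ on $F$ and $E\{f(\eta)1_{T_0}(\tau)\}=0$, then $\mathcal E(f)\ge(1-o(1))I_{\min}\|f\|^2$.*

*Proof.* Let $S=S_k\setminus F_k$. By Lemma 6(c) and (17), the operator $1_SK1_S$ has norm at most $\varepsilon_N$. Since $0\preceq K\preceq\mathrm{Id}$, we have $\|1_SKf\|^2\le\varepsilon_N\|f\|^2$ and $\|f-Kf\|^2\le\mathcal E(f)$. So for every $f\in L^2(\pi)$,

$$\|1_{S_k\setminus F_k}f\|^2\le\varepsilon_N\|f\|^2+2\mathcal E(f). \tag{19}$$

For $f$ as in the statement, Lemma 6(a) and (19) give
$$E\{f^21_{T^c}(\tau)\}\le\varepsilon_N\|f\|^2+4\mathcal E(f).$$
Lemmas 4 and 5 give
$$E\{f^21_T(\tau)\}\le(1+o(1))I_{\min}^{-1}\mathcal E(f)+o(1)\|f\|^2.$$
Add these inequalities and use $I_{\min}\to0$. ∎

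For the rest of this appendix, let $b_1,b_2>0$, so that $F=\emptyset$.

**Lower bound on the gap.** Any $f$ satisfies the hypothesis of Lemma 7 after a constant is subtracted. Hence
$$1-\|K^*\|_{\rm OP}\ge1-\|K\|_{\rm OP}\ge(1-o(1))I_{\min}.$$

**Upper bound on the gap.** Taking $f=1$ in (19) and using Lemma 6(a) shows that $\tau\notin T$ has posterior probability at most $\varepsilon_N$.

Let $l$ be a level, of factor $k$ say, with $I_l=I_{\min}$. Put
$$f=[u_l^\circ],\qquad \bar f=E(f\mid v,\tau),\qquad \mu=E(u_k^\circ\mid v,\tau),\qquad G=\big[\sqrt{\nu_k}\,\mu_l/|\mu|\big].$$
Lemma 3(d) gives $\mathrm{Var}(f)\ge(1-o(1))/d_l$, and (7) gives $\mathcal E(f)\le1/m_l$.

The vector $\mu$ is a positive multiple of $r_k$, so $G$ is a function of $v/|v|$. Thus $QG=G$ for any move $Q$ in Theorem 4(1), including the identity. It follows that
$$\langle f,(\mathrm{Id}-K^*)f\rangle=\mathcal E(f)+\langle\bar f,(\mathrm{Id}-Q)\bar f\rangle\le1/m_l+2\|\bar f-G\|^2.$$

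Outside an event of posterior probability $\varepsilon_N$, we have $\tau\in T$, $\theta\in B_1$ and $|u_k^\circ-\mu|\le C$. These imply $|\mu_l|\le C\sqrt{\log N}$ and $|\mu|^2\asymp N$. For such $(v,\tau)$,
$$|\bar f-\mu_l|\le\varepsilon_N,\qquad |G-\mu_l|\le CN^{-1}\sqrt{\log N}\,\big||\mu|^2-\nu_k\big|.$$
By (7), $|\mu|^2=E(|u_k^\circ|^2\mid v,\tau)+O(1)$. Jensen's inequality and Lemma 3(c) give $E\{(|\mu|^2-\nu_k)^21_T\}\le C\log^8N$. Since $\bar f$ and $G$ are bounded by $\log N$, we obtain $\|\bar f-G\|^2\le CN^{-2}\log^9N$. Therefore

$$1-\|K^*\|_{\rm OP}\le\frac{\langle f,(\mathrm{Id}-K^*)f\rangle}{\mathrm{Var}(f)}\le(1+o(1))\frac{d_l}{m_l}=(1+o(1))I_{\min}. \tag{20}$$

**The limit law.** By (14), w.h.p. $I_{\min}$ is attained among the $q$ levels with variance $\sigma^2$. Write the largest $|x_l|$ among these as $|\beta^*|+\sigma\xi$. Standard extreme value theory gives $\xi=\sqrt{2\log q}+o_P(1)$, and shows that $(2/\omega)q\,\Phi(-\xi)$ converges in law to a standard exponential variable $\mathsf E$. The factor $2/\omega$ counts the tails that contribute. Hence
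$$\frac{q\,e^{-\xi^2/2}}{\omega\sqrt{\pi\log q}}\Rightarrow\mathsf E.$$
By (14),
$$I_{\min}=(1+o_P(1))\frac{\sigma\xi}{\sqrt{2\pi}\,w^3}\big(e^{-\xi^2/2}\big)^\kappa\exp\Big\{-\frac{\beta^{*2}/2+|\beta^*|\sigma\xi}{w^2}\Big\}.$$
So $I_{\min}/t_N\Rightarrow\mathsf E^\kappa$. ∎

### D. Proof of Theorem 3 and Theorem 4(2)

Let $\rho=\max_{k\in A}\rho_k$, and let $K^*$ be the algorithm in Theorem 4(2). It suffices to show that $\|K^*\|_{\rm OP}\ge\rho$ and $\|K\|_{\rm OP}\le\rho$. Fix $k\in A$. Write $X=|u_k|^2$, $n=n_k$, $m=m_k$ and $a=a_k$.

**Lower bound on the rate.** The Haar move is a conditional expectation that fixes every function of $\tau$. So $\langle f,K^*f\rangle\ge\|Rf\|^2$, and $\|K^*\|_{\rm OP}$ is at least the squared correlation between any function of $\eta$ and any function of $\tau$.

Fix $N$ and the data. Near zero, the posterior density of $u_k$ lies between two positive multiples of $|u_k|^{-n-2a}$. The upper bound is (16), and the lower bound holds because the likelihood is positive and continuous. Thus $EX^{-2p}$ is finite for $0<p<-a/2$. It tends to infinity as $p\uparrow-a/2$, while $EX^{-p}$ stays bounded.

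By (8), $\tau_k=\xi/X$, where $\xi\sim\chi^2_{n+2a}$ is independent of $X$. Hence
$$\mathrm{Corr}(X^{-p},\tau_k^p)^2\ge\frac{(E\xi^p)^2}{E\xi^{2p}}\cdot\frac{\mathrm{Var}(X^{-p})}{EX^{-2p}}\to\rho_k\quad\text{as }p\uparrow-a/2.$$

**A sharp drift inequality.** Now fix $p=-a/2$. Put $e_n=E(\chi_n^2)^{-p}$ and $c_1=(1-2^{-p})/2$. We first claim that

$$E\{\chi_n^2(\Lambda)\}^{-p}\le(1-c_1\Lambda/n)\,e_n\quad\text{for }0\le\Lambda\le n. \tag{21}$$

Write $\chi_n^2(\Lambda)=\chi^2_{n+2j}$ with $j\sim\mathrm{Poisson}(\Lambda/2)$, and put $y=2j/n$. Given $j$, the ratio of the moment to $e_n$ is
$$\prod_{i=0}^{j-1}\Big(1-\frac p{n/2+i}\Big)\le(1+y)^{-p}\le1-2c_1\min(y,1)\le1-2c_1(y-y^2/4).$$
Since $E(y-y^2/4)\ge\Lambda/(2n)$, (21) follows.

Let $x_0=\min\{1,c_1/(2p)\}$. Choose constants $\epsilon_0$ and $C_2$ so that $\epsilon_0\le x_0n/(2m)$ and $C_2\ge3n/m$, for all large $N$ and all $k\in A$. Define
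$$\varphi_k=(X^{-p}-C_2^{-p})\,1_{F_k}\ge0.$$

Start the chain at $\eta\in F_k$. Let $Y$ be the variable in (18), with $\Lambda_k$ replaced by $\min(\Lambda_k,n)$. The next value of $X$ stochastically dominates $Y$, and $\Pr(Y>C_2)\le\varepsilon_N$. Thus
$$K\varphi_k(\eta)\le E(Y^{-p}-C_2^{-p})_+\le EY^{-p}-C_2^{-p}+\varepsilon_N.$$

Put $x=m/\tau_k$, so that $\Lambda_k=m|r_k|^2x/(1+x)$. Given $\eta$, the vector $r_k$ is independent of $\tau$. By Lemma 6(b), $|r_k|^2\ge cN$ with probability at least $1/2$. When $x\le x_0$, (21) gives
$$E(Y^{-p}\mid\tau,\eta)\le e_n\tau_k^p(1+x)^p\Big\{1-\frac{c_1}2\min(1,cNx)\Big\}\le e_n\tau_k^p.$$
The last step uses $px\le(c_1/2)\min(1,cNx)$.

When $x>x_0$, the conditional expectation is at most $C$. This event has probability at most $\varepsilon_N$, by (8) and the choice of $\epsilon_0$. Finally, (8) gives $e_nE(\tau_k^p\mid\eta)=\rho_kX^{-p}$. We conclude that

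$$K\varphi_k\le\rho_k\varphi_k-(1-\rho_k)C_2^{-p}+\varepsilon_N\le\rho_k\varphi_k-c/N\quad\text{on }F_k. \tag{22}$$

If $\eta\notin F_k$, then $K(\eta,F_k)\le\varepsilon_N$. For $\eta\in S_k$ this follows from Lemma 6(c), and otherwise from Lemma 6(a) and (18). Also, (8) and (18) give $KX^{-2p}\le C$ outside $F_k$. By the Cauchy–Schwarz inequality,

$$K\varphi_k\le\varepsilon_N\quad\text{and}\quad K1_{F_k}\le\varepsilon_N\quad\text{outside }F_k. \tag{23}$$

**Upper bound on the rate.** Let $\psi=N^{-2}+\sum_{k\in A}\varphi_k$. By (22) and (23),
$$K\psi\le\rho\psi\ \text{ on }F,\qquad K(\psi1_F)\le\varepsilon_N\psi\ \text{ outside }F.$$
Take $f\in L^2(\pi)$, and add a constant to it so that $f_0=f1_{F^c}$ satisfies $E\{f_01_{T_0}(\tau)\}=0$. Apply Lemma 7 to $f_0$, and apply (17) to the pairs with at least one member in $F$. This gives
$$\langle f,Kf\rangle\le(1-I_{\min}/2+\varepsilon_N)\|f_0\|^2+\rho\|f1_F\|^2\le\rho\|f\|^2.$$
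The last inequality holds because $NI_{\min}\to\infty$ and $1-\rho=O(1/N)$. Hence $\mathcal E(f)\ge(1-\rho)\mathrm{Var}(f)$, and $\|K\|_{\rm OP}\le\rho$. ∎

**Remark 4.** The function $\varphi_k$ is $\pi$-integrable and is at least $c$ on $F_k$. Integrating (22) and (23) shows that $\pi(F)\le\varepsilon_N$. Together with (19), this makes the posterior probability of $\tau\notin T$ at most $\varepsilon_N$. So the proof of (20) applies under power priors too. For every prior in (C1), the truncated centered effect of the extreme level has lag-one autocorrelation at least $1-(1+o(1))I_{\min}$.
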